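# A Short Proof of Global Convergence for Arbitrary Norm Trust-Region Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we give a short proof of the global convergence theorem of El Hallabi and Tapia for the system $F(x)=0$, where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable. Their trust-region algorithm uses arbitrary norms and an upper semi-continuous acceptance function, and starts every iteration with a radius bounded away from zero. The theorem states that, if the initial level set of $\|F\|$ is bounded, every accumulation point of the iterates is stationary for $\|F\|$. Our proof rests on one observation: near a nonstationary point, one fixed descent step never leaves the trust region. It needs no point-to-set maps, criticality measure, Cauchy decrease estimate, or uniform Taylor estimate. Under the same hypotheses we also prove directly that, if the Jacobian is nonsingular at an accumulation point, the algorithm reduces to Newton's method and converges to that point, which is a zero of $F$.

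**Key Words:** trust region, arbitrary norms, global convergence, Newton's method, nonlinear systems.

## 1. Introduction

We are concerned with the system of equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable. Fix two norms $\|\cdot\|_a$ and $\|\cdot\|_b$ on $\mathbb{R}^n$, and put $f(x)=\|F(x)\|_a$. A trust-region method for (1) obtains a trial step at $x$ from the subproblem

$$\text{minimize}\quad m_x(s)=\|F(x)+F'(x)s\|_a \tag{2a}$$

$$\text{subject to}\quad \|s\|_b\le\mu, \tag{2b}$$

and reduces $\mu$ until the step decreases $f$ sufficiently. Euclidean norms give the Levenberg-Marquardt subproblem. The $\ell_1$ and $\ell_\infty$ norms give the linear program of Duff, Nocedal and Reid [5].

El Hallabi and Tapia [7] treat all pairs of norms and a whole class of acceptance tests. Their main result, Theorem 6.1 of [7], says that accumulation points are stationary for $f$ when the initial level set is bounded. They prove it by verifying the hypotheses of Zangwill's theorem [18]. This requires continuity results for point-to-set maps, the regularity of $f$ in the sense of Clarke, and a theorem on limits of normalized trial steps.

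Direct proofs are known for closely related algorithms that accept steps by the ratio of actual to predicted reduction. Convex composite functions are treated by Fletcher [8], Powell [15], Yuan [17], and Burke and Engle [2], and norms of residuals by Eisenstat and Walker [6]. Dennis, Li and Tapia [3] and Qi and Sun [16] allow more general nonsmooth functions. A lower bound on the first radius of each iteration is used by Friedlander, Martínez and Santos [10] and by Martínez and Moretti [13].

The shortest previous route that we know to the theorem of [7] is to adapt the standard argument of this literature, recent forms of which appear in Manns [12] and Antil [1]. With $\psi(x)=f(x)-\min\{m_x(s)\mid\|s\|_b\le1\}$, one shows that

(a) $\psi$ is continuous and vanishes exactly at the stationary points;

(b) by convexity, the predicted reduction is at least $\min\{1,\mu\}\psi(x)$;

(c) the model error is $o(\|s\|_b)$ *uniformly* for $x$ near the accumulation point;

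(d) the accepted radii are therefore bounded away from zero near a nonstationary point.

A passage to the limit then gives a contradiction.

In the present work we dispense with (a), (b) and (c). We choose a single short descent step $d$ at the nonstationary point and check one strict inequality there. By continuity the inequality holds nearby, and it prevents the algorithm from ever making $d$ infeasible. Every trial step is then at least as good as $d$ for the model.

The argument has precedents. Fixing a step length at the limit point and carrying a strict inequality to nearby points is Polak's device for the Armijo rule [14]. Fletcher [8] compares the computed steps with a fixed vector in the case where the radii stay away from zero. Fletcher, Leyffer and Toint [9] and Leyffer and Manns [11] use the fact that, after a reset, backtracking cannot skip a suitable range of radii. Our contribution is to combine these ideas into one lemma that yields the whole theorem, including finiteness of the inner loop.

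Section 2 records the two properties of the model that we need, and Section 3 describes the algorithm. Global convergence is proved in Section 4. In Sections 5 and 6 we recover the remaining convergence results of [7], and Section 7 contains concluding remarks. Only elementary analysis is used in the proofs.

## 2. The Local Model and Stationary Points

Define the *predicted reduction* and the *model error* by

$$p(x,s)=f(x)-m_x(s),\qquad e(x,s)=|f(x+s)-m_x(s)|. \tag{3}$$

**Lemma 2.1.** *The functions $p$ and $e$ are continuous on $\mathbb{R}^n\times\mathbb{R}^n$. For each fixed $x$ we have $e(x,s)=o(\|s\|_b)$ as $s\to0$.*

*Proof.* The first assertion holds because $F$ and $F'$ are continuous. The second follows from $e(x,s)\le\|F(x+s)-F(x)-F'(x)s\|_a$ and the definition of $F'(x)$. □

As in [7], a point $x$ is *stationary* for $f$ if

$$f'(x;u)=\lim_{t\downarrow0}\frac{f(x+tu)-f(x)}{t}\ge0\qquad\text{for all }u\in\mathbb{R}^n. \tag{4}$$

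The limit exists because, by Lemma 2.1, it equals the directional derivative at $0$ of the convex function $m_x$. Clarke's generalized directional derivative is at least $f'(x;u)$, so (4) also gives $0\in\partial f(x)$.

## 3. The Trust-Region Algorithm

Let $c_0,c_1\in(0,1)$, $0<c_4<c_5<1$, $\delta_{\min}>0$, $\delta_0>0$, and $x_0\in\mathbb{R}^n$ be given; the constants are named as in [7]. Let $\gamma$ be an upper semi-continuous real function on

$$\mathcal D=\{(x,s)\mid p(x,s)>0\}$$

that satisfies

$$-c_1\,p(x,s)\le c_0\,\gamma(x,s)<0. \tag{5}$$

If $x_k$ is stationary, the sequence remains at $x_k$ from then on, as in Section 6 of [7]. Otherwise iteration $k$ runs as follows.

**STEP 1.** Put $\mu=\delta_k$.

**STEP 2.** Let the *trial step* $s$ be any solution of (2) with $x=x_k$.

**STEP 3.** If

$$f(x_k+s)-f(x_k)\le c_0\,\gamma(x_k,s), \tag{6}$$

accept $s$: put $s_k=s$ and $x_{k+1}=x_k+s_k$, and go to STEP 4. Otherwise choose a new $\mu\in[\,c_4\|s\|_b,\ c_5\|s\|_b\,]$ and return to STEP 2.

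**STEP 4.** Choose any $\delta_{k+1}\ge\delta_{\min}$.

Every iteration thus starts with a radius of at least

$$\underline\delta=\min\{\delta_0,\delta_{\min}\}>0.$$

**Remark.** The General Trust-Region Algorithm of [7] is a special case. It also requires $\gamma(x,s)\ge f'(x;s)$, and it restricts $\delta_{k+1}$ further by rules involving two constants $c_2$ and $c_3$. We need neither restriction.

## 4. Global Convergence of the Algorithm

The following theorem contains Theorem 6.1 of [7].

**Theorem 4.1.** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, let $\|\cdot\|_a$ and $\|\cdot\|_b$ be any norms, and let $\gamma$ be upper semi-continuous on $\mathcal D$ and satisfy (5). Then each iteration of the algorithm of Section 3 is well defined and ends after finitely many trials. If $X_0=\{x\mid f(x)\le f(x_0)\}$ is bounded, then every accumulation point of $\{x_k\}$ is stationary for $f$.*

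We derive the theorem from one lemma, which is proved immediately afterwards.

**Lemma 4.1.** *Suppose that $x_*$ is not stationary. Then there are a vector $d\ne0$ and a neighborhood $U$ of $x_*$ on which $p(\cdot,d)>0$, with the following property. If $x_k\in U$, then $d$ is feasible for every subproblem of iteration $k$. In particular, every trial step $s$ of that iteration satisfies*

$$p(x_k,s)\ge p(x_k,d)>0. \tag{7}$$

*Proof of Theorem 4.1.* Let $x_k$ be nonstationary and apply the lemma with $x_*=x_k$. By (7), $\gamma(x_k,s)$ is defined for every trial step. The radius stays at least $\|d\|_b$, while each rejection multiplies it by at most $c_5<1$. Hence some trial step is accepted.

Now let $X_0$ be bounded, and suppose that an accumulation point $x_*$ is not stationary. Then no iterate is stationary, since otherwise the sequence would be eventually constant at a stationary point. By (5) and (6), $\{f(x_k)\}$ decreases. So the iterates lie in the compact set $X_0$, the values $f(x_k)$ converge, and the steps $s_k$ are bounded.

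Take a subsequence along which $(x_k,s_k)\to(x_*,s_*)$. Passing to the limit in (7) gives $p(x_*,s_*)\ge p(x_*,d)>0$, so $(x_*,s_*)\in\mathcal D$. Along this subsequence, (6) and upper semi-continuity give

$$0=\lim\,[f(x_{k+1})-f(x_k)]\le c_0\limsup\gamma(x_k,s_k)\le c_0\,\gamma(x_*,s_*)<0,$$

a contradiction. □

*Proof of Lemma 4.1.* Since $x_*$ is not stationary, there are $u$ with $\|u\|_b=1$ and $\sigma>0$ such that $f(x_*+tu)\le f(x_*)-\sigma t$ for arbitrarily small $t>0$. As $t\downarrow0$ through these values, Lemma 2.1 gives

$$p(x_*,tu)\ge\sigma t-o(t),\qquad \max_{\|s\|_b\le t/c_4}e(x_*,s)=o(t).$$

We may therefore fix $t\in(0,\underline\delta]$ and $d=tu$ so that

$$\max_{\|s\|_b\le t/c_4}e(x,s)<(1-c_1)\,p(x,d) \tag{8}$$

holds at $x=x_*$. Both sides of (8) are continuous in $x$, the left side because $e$ is uniformly continuous on compact sets. So (8) holds on a neighborhood $U$ of $x_*$, and it forces $p(\cdot,d)>0$ there.

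Let $x_k\in U$. The vector $d$ is feasible for the first subproblem, because $\|d\|_b=t\le\delta_k$. Suppose that $d$ is feasible for the current subproblem, and let $s$ be the trial step. Then (7) holds because $s$ minimizes the model. If $\|s\|_b\le t/c_4$, then (8), (7) and (5) give

$$f(x_k+s)-f(x_k)\le e(x_k,s)-p(x_k,s)<-c_1\,p(x_k,s)\le c_0\,\gamma(x_k,s),$$

and $s$ is accepted. So if $s$ is rejected, the next radius is at least $c_4\|s\|_b>t$, and $d$ is still feasible. The lemma follows by induction on the trials. □

**Remark.** These two proofs use nothing about $f$ and $m_x$ beyond the continuity of $f$ and the conclusions of Lemma 2.1. They apply word for word to any continuous $f:\mathbb{R}^n\to\mathbb{R}$ and any jointly continuous model with $f(x+s)-m_x(s)=o(\|s\|_b)$ at each fixed $x$, provided the limit in (4) is read as a lower limit.

In that setting the model need not be convex, and the uniform estimate (c) of the Introduction can fail. For example, take $n=1$ and

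$$m_x(s)=f(x+s)+\frac{xs^2}{x^2+s^2},$$

with the fraction set to $0$ at the origin. The conclusions of Lemma 2.1 hold, yet $e(s,s)=|s|/2$. Thus neither convexity nor estimate (c) is implicit in our argument.

## 5. Convergence to a Zero of $F$

We next recover Theorem 7.1 of [7]. If $F(x)+F'(x)s=0$, then $m_x(ts)=(1-t)f(x)$ for $0\le t\le1$, and therefore

$$f'(x;s)=-f(x). \tag{9}$$

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1, with $X_0$ bounded. If the linear system $F(x_*)+F'(x_*)s=0$ is solvable at some accumulation point $x_*$ of $\{x_k\}$, then every accumulation point is a zero of $F$.*

*Proof.* By Theorem 4.1 and (9), $f(x_*)=0$. The monotone sequence $\{f(x_k)\}$ therefore tends to $0$, and $f$ vanishes at every accumulation point. □

## 6. Reduction to Newton's Method and Q-quadratic Convergence

Our last theorem contains Corollary 7.1 and Theorem 8.1 of [7]. There, convergence of the whole sequence is taken from Eisenstat and Walker [6]. Here it follows from the bound $\delta_k\ge\underline\delta$ and the classical local estimate for Newton's method (see [4]), which we include.

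**Theorem 6.1.** *Assume the hypotheses of Theorem 4.1, with $X_0$ bounded, and let $F'(x_*)$ be nonsingular at an accumulation point $x_*$ of $\{x_k\}$. Then $F(x_*)=0$, the point $x_{k+1}$ is the Newton iterate from $x_k$ for all large $k$, and $x_k\to x_*$ q-superlinearly. If $F'$ is Lipschitz near $x_*$, the convergence is q-quadratic.*

*Proof.* Theorem 5.1 gives $F(x_*)=0$. Let $B_\rho=\{x\mid\|x-x_*\|_b\le\rho\}$. Let $\omega(\rho)$ be the maximum of $\|F'(y)-F'(z)\|$ over $y,z\in B_\rho$, in the operator norm from $\|\cdot\|_b$ to $\|\cdot\|_a$. Then $\omega(\rho)\to0$ as $\rho\to0$, and integration along a segment gives

$$\|F(y)-F(z)-F'(z)(y-z)\|_a\le\omega(\rho)\|y-z\|_b\qquad(y,z\in B_\rho). \tag{10}$$

Choose $\beta>0$ and then $r\in(0,\underline\delta/2]$ so that $\|v\|_b\le\beta\|F'(x)v\|_a$ for all $x\in B_r$ and all $v$, and so that $\beta\omega(r)\le\min\{1/2,\,1-c_1\}$.

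For $x\in B_r$ put $s^N=-F'(x)^{-1}F(x)$ and $x^+=x+s^N$. Since

$$F'(x)(x^+-x_*)=F(x_*)-F(x)-F'(x)(x_*-x),$$

inequality (10) yields

$$\|x^+-x_*\|_b\le\beta\,\omega(\|x-x_*\|_b)\,\|x-x_*\|_b\le\tfrac12\|x-x_*\|_b. \tag{11}$$

Hence $x^+\in B_r$ and $\|s^N\|_b\le2r\le\underline\delta$. A second use of (10) gives

$$f(x^+)\le\omega(r)\|s^N\|_b\le\beta\omega(r)f(x)\le(1-c_1)f(x). \tag{12}$$

Suppose now that $x_k=x\in B_r$. If $F(x)=0$, then $x_{k+1}=x=x^+$. Otherwise $x$ is nonstationary by (9). The step $s^N$ is feasible for the first subproblem and is the only zero of $m_x$, so it is the first trial step. As $p(x,s^N)=f(x)$, inequalities (12) and (5) show that it is accepted.

In both cases $x_{k+1}=x^+\in B_r$. Some iterate lies in $B_r$, so all later ones are Newton iterates, and (11) gives q-superlinear convergence. If $F'$ is Lipschitz near $x_*$, then $\omega(\rho)=O(\rho)$ and (11) gives q-quadratic convergence. □

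## 7. Summary and Concluding Remarks

We have proved the global convergence theorem of El Hallabi and Tapia, under no additional hypothesis, from the single inequality (8). That inequality keeps a fixed descent step inside the trust region near a nonstationary point. This gives both the finiteness of each iteration and the stationarity of accumulation points.

Boundedness of $X_0$ serves only to bound the steps. For the ratio test, $c_0\gamma=-c_1p$, it can be dropped from Theorem 4.1. Indeed, near a nonstationary accumulation point $x_*$, (6) and (7) would decrease the nonnegative function $f$ by at least $c_1p(x_*,d)/2$ infinitely often.

The bound $\delta_k\ge\underline\delta$, which is part of the algorithm of [7], is needed for our proof, since it makes $d$ feasible at the start of each iteration. We make no claim about methods without such a bound, or about iteration complexity. For those questions, analyses based on a criticality measure, such as [1], [2] and [12], give results that ours does not.
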